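# Sum-of-Squares Lower Bounds for Densest $k$-Subgraph on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Jones, Potechin, Rajendran and Xu proved Sum-of-Squares (SoS) lower bounds for Densest $k$-Subgraph on random graphs, up to the log-density threshold for $k\le\sqrt n$. We determine the densities at which such a lower bound needs the graph to be random.

We study the standard relaxation, which has Boolean variables, fixes the number of vertices exactly, and maximizes the number of edges. On **every** $n$-vertex graph of average degree $d\ge1$, we show that its value at degree $2D$ is
$$\Omega\left(\frac{k^2d}{n}+\frac kD\sqrt{\min\Big\{d,\ \frac{k}{D\log n}\Big\}}\right).$$
For constant $D\ge3$ and $d\ge\log n$, this is the minimum over all graphs up to a factor $O(\sqrt{\log n})$, provided that $k\ge\sqrt n$ or $d\le\max\{\sqrt n,k^{3/2}\}$. Graphs of high girth show that the rate $1/D$ is optimal up to a factor $O(\log k)$.

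It follows that the log-density lower bound holds for all graphs of density $n^{-\beta}$, throughout the range $k=n^{\alpha}\le\sqrt n$, if and only if $\beta\ge1/2$. The proof uses neither pseudocalibration nor random matrices.

## 1 Introduction

The Densest $k$-Subgraph problem asks for $k$ vertices of an $n$-vertex graph that span as many edges as possible. Bhaskara et al. [BCC+10] approximate it within $O(n^{1/4+\varepsilon})$ in polynomial time. Much of the evidence that this is optimal comes from integrality gaps on Erdős–Rényi graphs.

The strongest such evidence is due to Jones, Potechin, Rajendran and Xu [JPRX23]. Put
$$k=n^\alpha,\qquad p=n^{-\beta},\qquad q=n^{-\gamma},$$
with $\alpha\le1/2$. The log-density framework predicts that a $k$-vertex subgraph of density $q$ is hard to detect in $G(n,p)$ when $\gamma>\alpha\beta$. Throughout this regime, [JPRX23] construct a pseudoexpectation of degree $n^{\Omega(1)}$ that behaves like such a subgraph. At $\alpha=\beta=1/2$ this gives a gap of $n^{1/4-\varepsilon}$.

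That result uses randomness twice: to ensure that no dense subgraph exists, and to prove that the pseudoexpectation is positive. The second use accounts for nearly all of the proof, and we ask whether it is necessary. *Does SoS fail because the graph is random, or only because it has many edges?* Equivalently, how good a certificate of sparsity can SoS give if we may design the graph?

### 1.1 Our contributions

Let $\mathrm{SoS}_{2D}(G,k)$ be the value of the degree-$2D$ relaxation of
$$\max\sum_{uv\in E(G)}x_ux_v\qquad\text{subject to}\qquad x_v^2=x_v,\quad\sum_vx_v=k.\tag{1}$$
Logarithms are to base 2, and $c,C$ denote positive absolute constants.

**Theorem 1.1.** *Let $G$ be any graph with $n$ vertices and average degree $d\ge1$. For all integers $2\le k\le n$ and $D\ge1$,*
$$\mathrm{SoS}_{2D}(G,k)\ \ge\ c\left(\frac{k^2d}{n}+\frac kD\sqrt{\min\Big\{d,\ \frac{k}{D\log n}\Big\}}\right).$$

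The first term is the value of a random $k$-set, so the content lies in the second. No regularity or expansion is assumed. The next theorem shows that the dependence on $n$, $k$ and $d$ is correct over a large range.

**Theorem 1.2.** *Let $n$ be large, $2\le k\le n$ and $\log n\le d\le n-1$. Suppose that $k\ge\sqrt n$ or $d\le\max\{\sqrt n,k^{3/2}\}$. Then some $n$-vertex graph $G$ of average degree at least $d$ has*
$$\mathrm{SoS}_6(G,k)\le C\left(\frac{k^2d}{n}+k\sqrt{\min\{d,k\}}\right).$$

For example, take $k=\lceil\sqrt n\rceil$ and SoS degree between $6$ and $n^{o(1)}$. Up to factors $n^{o(1)}$, the value divided by $k$ is as follows.

| Average degree | Log-density bound for random graphs | Minimum over all graphs |
|---|---|---|
| $\log n\le d\le n^{1/2}$ | $\sqrt d$ | $\sqrt d$ |
| $n^{1/2}\le d\le n^{3/4}$ | $\sqrt d$ | $n^{1/4}$ |
| $n^{3/4}\le d<n$ | $\sqrt d$ | $d/\sqrt n$ |

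The two theorems answer our question.

**Corollary 1.3.** *Fix $\beta\in(0,1)$. Write $k=\lceil n^\alpha\rceil$ and $q=n^{-\gamma}$.*

1. *Suppose $\beta\ge1/2$. For all $\alpha\in(0,1/2]$ and $\gamma>\alpha\beta$ there is $\delta>0$ such that, for large $n$, every graph of average degree at least $n^{1-\beta}$ has $\mathrm{SoS}_{2\lceil n^\delta\rceil}(G,k)\ge k^2q$.*
2. *Suppose $\beta<1/2$. For $\alpha=1/2$ and every $\gamma$ in the nonempty interval $(\alpha\beta,\min\{\beta,1/4\})$, there are graphs of average degree at least $n^{1-\beta}$ with $\mathrm{SoS}_6(G,k)=o(k^2q)$.*

In particular, the gap $n^{1/4-\varepsilon}$ occurs on every graph with average degree at least $\sqrt n$ whose $\lceil\sqrt n\rceil$-vertex subgraphs have $n^{1/2+o(1)}$ edges.

Finally, the dependence on the SoS degree is nearly optimal.

**Theorem 1.4.** *Let $G$ have maximum degree $d\ge2$ and girth greater than $2\lceil\log k\rceil$, where $2\le k\le n$. For all $D\ge C\log k$,*
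$$\mathrm{SoS}_{2D}(G,k)\le Ck\left(\frac{\sqrt d\,\log k}{D}+\log d\right).$$

Take $d$ large and $k=d^2$. There are $d$-regular graphs of this girth with $\log n=O(\log^2d)$ [ES63]. On them, for all $C\log k\le D\le\sqrt d$, the SoS value is $k\sqrt d/D$ up to a factor $O(\log k)$.

### 1.2 The choice of relaxation

We impose the vertex count exactly, as in the program of [JPRX23, Section 2.1]. The operator constructed there satisfies it approximately. Fixing only the expected size would make our question trivial: choosing all vertices with probability $k/n$, and none otherwise, gives $kd/2$ edges in expectation.

When $\beta>1/2$ and $\alpha<1/2$, the bound of Theorem 1.1 is polynomially larger than the log-density bound. This is consistent with [BCC+10], whose linear program also constrains the *minimum* degree of the subgraph. An actual subgraph can be pruned to meet that constraint, but it is not part of (1). Our lower bound makes no claim about relaxations that include it.

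### 1.3 Our approach

We first build a small pseudo-distribution, which we call a *cluster*. It has $O(1)$ vertices and $\Omega(m)$ edges in expectation, where $m$ is large. The edges come from a signed measure which adds isolated edges with total mass $m$ and subtracts their endpoints as isolated vertices.

To hide the negative mass, we add an actual measure on stars with up to $L$ leaves. The average of a degree-$r$ polynomial over stars is a degree-$r$ polynomial in the expected number of leaves. The negative terms are controlled by its derivative at zero, and Chebyshev interpolation bounds this derivative by the values on large stars. The cluster is therefore positive for $m\approx\sqrt L/r$. Stars are available in every graph, so no randomness is needed.

The solution is the union of $\Theta(k)$ independent clusters. Positivity is preserved by tensor products. The size constraint holds because a low-degree polynomial has almost all of its weight on terms that involve few clusters.

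### 1.4 Related work

**Lower bounds for Densest $k$-Subgraph.** Sherali–Adams gaps on random graphs appear in [BCG+12, CM18]. Polynomial SoS gaps were first obtained in [BCG+12], by reduction from random constraint satisfaction. The closest work is [JPRX23], which uses pseudocalibration [BHK+16]. For random graphs with $\beta<1/2$, its bound is stronger than Theorem 1.1.

**Bounds for all graphs.** Theorem 1.1 is an analogue for the SoS hierarchy of the Alon–Boppana bound [Nil91]. Räty, Sudakov and Tomon [RST23] prove lower bounds on the positive discrepancy of all graphs in a range of densities, using degree-2 vector solutions supported on stars. They prove tightness with induced subgraphs of strongly regular graphs arising from elliptic quadrics. We borrow that idea in Section 5.

**Deterministic SoS lower bounds.** Such bounds are known for knapsack [Gri01], symmetric problems [Pot19], explicit XOR instances [DFHT21, HL22], and Paley graphs at degree 4 [KY23]. These concern particular instances. Our construction was prompted by the theorem of Blekherman, Raymond, Singh and Thomas [BRST20] that the inequality between the densities of edges and three-edge paths has no SoS proof.

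### 1.5 Organization of the paper

Section 2 gives definitions and two cited facts. Section 3 constructs the cluster, and Section 4 proves Theorem 1.1. Section 5 proves Theorem 1.2 and Corollary 1.3. Section 6 proves Theorem 1.4.

## 2 Preliminaries

We identify sets with their indicator vectors. Polynomials are functions on the Boolean cube, and degree refers to the multilinear representation. Write $|x|=\sum_vx_v$ and $e_G(x)=\sum_{uv\in E(G)}x_ux_v$. For a signed measure $\mu$, we write $\mu[F]$ for the integral of $F$.

**Definition 2.1.** A *degree-$2D$ pseudoexpectation of size $k$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D$ such that
$$\tilde{\mathbb E}[1]=1,\qquad\tilde{\mathbb E}[f^2]\ge0\ \ (\deg f\le D),\qquad\tilde{\mathbb E}[(|x|-k)g]=0\ \ (\deg g<2D).$$
The value $\mathrm{SoS}_{2D}(G,k)$ is the maximum of $\tilde{\mathbb E}[e_G]$.

The value is nonincreasing in $D$, and $\tilde{\mathbb E}[|x|^2]=k^2$. For $D\ge2$ we have $\tilde{\mathbb E}[x_ux_v]\ge0$, so the value is monotone and subadditive in the edge set.

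**Fact 2.2** (Grigoriev [Gri01]). *Let $|W|\ge2D$. For real $z$, define a functional on polynomials of degree at most $2D$ in $(w_v)_{v\in W}$ by*
$$\mathcal G_z\Big[\prod_{v\in T}w_v\Big]=\prod_{i=0}^{|T|-1}\frac{z-i}{|W|-i}.$$
*Then $\mathcal G_z[(|w|-z)g]=0$ for $\deg g<2D$. If $D\le z\le|W|-D$, then $\mathcal G_z[g^2]\ge0$ for $\deg g\le D$.*

**Fact 2.3** (matrix Markov–Lukács theorem [DS02]). *Let $M(a)$ be a real symmetric matrix of polynomials of degree at most $2D$ that is positive semidefinite for $a\in[0,b]$, where $b>0$. Then*
$$M=P_1^{\mathsf T}P_1+a(b-a)P_2^{\mathsf T}P_2$$
*for real, possibly rectangular, matrix polynomials $P_1,P_2$ of degrees at most $D$ and $D-1$.*

## 3 The Cluster

### 3.1 Bounding a derivative

The first lemma is a form of Bernstein's inequality, proved by the classical interpolation argument.

**Lemma 3.1.** *Let $r\ge1$ be an integer, $L>0$ and $m=\sqrt L/(2r-1)$. There are points $t_0,\dots,t_{r-1}\in[m^2,L]$ and a probability vector $\tau$ such that every univariate polynomial $g$ of degree at most $r$ satisfies*
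$$m^2g'(0)^2\le\sum_j\frac{\tau_j}{t_j}\big(g(t_j)-g(0)\big)^2.$$

*Proof.* Let $t_j=L\cos^2\frac{j\pi}{2r-1}$. These points decrease, and the last is $L\sin^2\frac{\pi}{4r-2}\ge m^2$. For $\deg h<r$, Lagrange interpolation gives
$$h(0)=\sum_j\lambda_jh(t_j),\qquad\lambda_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.$$
The signs of the $\lambda_j$ alternate.

Apply this to $h(t)=T_{2r-1}(\sqrt{t/L})/\sqrt t$, where $T_{2r-1}$ is the Chebyshev polynomial. This $h$ is a polynomial of degree $r-1$, with $h(t_j)=(-1)^j/\sqrt{t_j}$ and $|h(0)|=1/m$. Hence the numbers $\tau_j=m|\lambda_j|/\sqrt{t_j}$ sum to 1.

Now take $h(t)=(g(t)-g(0))/t$. We obtain
$$m|g'(0)|\le\sum_j\tau_j\frac{|g(t_j)-g(0)|}{\sqrt{t_j}},$$
and Cauchy–Schwarz completes the proof. ∎

### 3.2 Construction and positivity

**Lemma 3.2** (Cluster lemma). *Let $r\ge2$ and $L\ge(2r-1)^2$ be integers, and let $m=\sqrt L/(2r-1)$. Let $H$ be a graph on a nonempty vertex set $U$ with minimum degree at least $L$. There is a signed measure $\mu$ on $y\in\{0,1\}^U$ with $\mu[1]=1$ such that:*

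1. *$\mu[f^2]\ge0$ whenever $\deg f\le r$;*
2. *$\mu[|y|f^2]\le3L\,\mu[f^2]$ whenever $\deg f\le r$;*
3. *$\mu[|y|]\le2$;*
4. *$\mu[y_uy_v]\ge m/(64|E(H)|)$ for every edge $uv$ of $H$.*

*Proof.* Let $(u,v)$ be a uniformly random oriented edge of $H$. For $t\in[0,L]$, form a random set $S_t(u)$ by choosing $L$ distinct neighbors of $u$ uniformly and keeping each independently with probability $t/L$. With $t_j,\tau_j$ from Lemma 3.1, define
$$\sigma[F]=F(\emptyset)+\mathbb E\,F(\{u\})+\sum_j\frac{\tau_j}{t_j}\,\mathbb E\Big[F\big(\{u\}\cup S_{t_j}(u)\big)+F\big(S_{t_j}(u)\big)\Big],$$
$$\nu[F]=m\,\mathbb E\big[F(\{u,v\})-F(\{u\})-F(\{v\})+F(\emptyset)\big],$$
and set
$$\mu=\frac{\sigma+\nu/16}{\sigma[1]}.$$

The measure $\sigma$ is nonnegative and supported on sets of size at most $L+1$. Since $t_j\ge m^2\ge1$, we have $2\le\sigma[1]\le4$ and $\sigma[|y|]\le4$. The functional $\nu$ vanishes on polynomials of degree at most 1, and takes the value $m/|E(H)|$ on the monomial of each edge. This proves $\mu[1]=1$ and items 3 and 4.

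For item 1, it suffices to show that
$$\nu[f^2]\ge-8\,\sigma[f^2]\qquad\text{whenever }\deg f\le r.\tag{2}$$
Write $f_\emptyset,f_u,f_{uv}$ for the values of $f$ at $\emptyset,\{u\},\{u,v\}$. Put
$$\phi_u=f_u-f_\emptyset,\qquad\psi_{uv}=f_{uv}-f_u-f_v+f_\emptyset,$$
$$a_u=\mathbb E[f_{uv}-f_u\mid u],\qquad b_u=\mathbb E[f_v-f_\emptyset\mid u].$$
Expanding the squares gives
$$f_{uv}^2-f_u^2-f_v^2+f_\emptyset^2=2\phi_u\phi_v+2\psi_{uv}(f_\emptyset+\phi_u+\phi_v)+\psi_{uv}^2.$$
Drop the last term. The law of $(u,v)$ is symmetric and $\mathbb E[\psi_{uv}\mid u]=a_u-b_u$, so
$$\begin{aligned}
\nu[f^2]&\ge m\,\mathbb E\big[2\phi_ub_u+(2f_\emptyset+4\phi_u)(a_u-b_u)\big]\\
&=2m\,\mathbb E\big[(2f_u-f_\emptyset)a_u-f_ub_u\big]\\
&\ge-\mathbb E\big[m^2a_u^2+m^2b_u^2+6f_u^2+5f_\emptyset^2\big].
\end{aligned}\tag{3}$$
The last step uses the AM–GM inequality and $(2f_u-f_\emptyset)^2\le5(f_u^2+f_\emptyset^2)$.

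Fix $u$. The probability that $S_t(u)$ contains a given set $T$ is a multiple of $t^{|T|}$. For a single neighbor it is $t/\deg_H(u)$. Hence $g(t)=\mathbb E[f(\{u\}\cup S_t(u))\mid u]$ is a polynomial of degree at most $r$, with $g(0)=f_u$ and $g'(0)=a_u$. Lemma 3.1, Jensen's inequality and $t_j\ge1$ give
$$m^2a_u^2\le2f_u^2+2\sum_j\frac{\tau_j}{t_j}\,\mathbb E\big[f(\{u\}\cup S_{t_j}(u))^2\mid u\big].$$
The same argument without the center gives
$$m^2b_u^2\le2f_\emptyset^2+2\sum_j\frac{\tau_j}{t_j}\,\mathbb E\big[f(S_{t_j}(u))^2\mid u\big].$$
Substituting both bounds into (3) proves (2).

For item 2, the definition of $\nu$ and (2) give
$$\nu[(3L-|y|)f^2]=(3L-2)\,\nu[f^2]-2m\,\mathbb Ef_u^2+2mf_\emptyset^2\ \ge\ -\big(8(3L-2)+2m\big)\sigma[f^2].$$
Also $\sigma[(3L-|y|)f^2]\ge(2L-1)\sigma[f^2]$. Therefore
$$\sigma[1]\cdot\mu[(3L-|y|)f^2]\ge\Big(\frac L2-\frac m8\Big)\sigma[f^2]\ge0.\qquad∎$$

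## 4 From Clusters to a Feasible Solution

### 4.1 The union of independent clusters

**Lemma 4.1.** *In the setting of Lemma 3.2, let $s=r-1$, $|U|\le n$ and $K\ge120Ls\log n$. There is a signed measure $\Lambda$ on $x\in\{0,1\}^U$ with $\Lambda[1]=1$ such that*
$$\Lambda[f^2]\ge0\quad\text{and}\quad\Lambda[(K-|x|)f^2]\ge0\qquad\text{whenever }\deg f\le s,$$
*and $\Lambda[e_H]\ge\frac14\min\{|E(H)|,\ Km/1024\}$.*

*Proof.* Let $N=\lfloor K/8\rfloor\ge K/16$. Take $y^{(1)},\dots,y^{(N)}$ under the product $\mu^{\otimes N}$, and set
$$x_v=1-\prod_i\big(1-y^{(i)}_v\big).$$
Let $\Lambda_0$ be the resulting signed measure on $x$. Let $\omega$ be the uniform distribution on subsets of $U$ of size at most $s$. We take $\Lambda=(\Lambda_0+\omega)/2$.

*Positivity.* A tensor product of positive semidefinite forms is positive semidefinite. Hence $\mu^{\otimes N}[h^2]\ge0$ whenever $h$ has degree at most $r$ in each copy. Any $f$ of degree at most $s$ can be written as
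$$f=\sum_{|T|\le s}c_T\prod_{v\in T}(1-x_v)=\sum_{|T|\le s}c_T\prod_{i=1}^N\chi_T(y^{(i)}),\qquad\chi_T(y)=\prod_{v\in T}(1-y_v).\tag{4}$$
It therefore has degree at most $s$ in each copy, and $\Lambda_0[f^2]\ge0$.

*Edges.* Since $r\ge2$, the marginal of $\mu$ on any two coordinates is a probability distribution. So for each edge $uv$ of $H$,
$$\Lambda_0[x_ux_v]\ge1-(1-\mu[y_uy_v])^N\ge\tfrac12\min\Big\{1,\ \frac{Nm}{64|E(H)|}\Big\}.$$
Summing over the edges gives the stated bound.

*Size.* We have
$$\sum_iy_v^{(i)}-x_v=\sum_iy_v^{(i)}\Big(1-\prod_{j<i}\big(1-y_v^{(j)}\big)\Big).$$
Each summand on the right equals its own square and has degree at most 1 in each copy. Thus
$$\Lambda_0[|x|f^2]\le\sum_i\mu^{\otimes N}\big[|y^{(i)}|f^2\big].\tag{5}$$

Consider one copy, with the seminorm $\|g\|^2=\mu[g^2]$ on polynomials of degree at most $s$. The decomposition $g=\mu[g]+g^\perp$ is orthogonal. The form $\mu[|y|g^2]=\sum_v\mu[(y_vg)^2]$ is positive semidefinite, so Lemma 3.2 gives
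$$\mu[|y|g^2]\le2\mu[g]^2\mu[|y|]+2\mu[|y|(g^\perp)^2]\le4\|g\|^2+6L\|g^\perp\|^2.$$
This inequality of quadratic forms survives tensoring with the positive semidefinite forms of the other copies.

Decomposing in every copy gives the orthogonal (Efron–Stein) decomposition $f=\sum_{I\subseteq[N]}f_I$. Here $f_I$ takes the $\perp$ part in exactly the copies in $I$. Now (5) yields
$$\Lambda_0[|x|f^2]\le\sum_I(4N+6L|I|)\,\|f_I\|^2.\tag{6}$$

To control large $I$, use the seminorm $\|f\|_*^2=\sum_I2^{|I|}\|f_I\|^2$. If $\kappa=\mu[\chi_T]$, then $\|\chi_T^\perp\|^2=\kappa-\kappa^2$, so $\kappa\in[0,1]$. The product indexed by $T$ in (4) therefore has squared $*$-seminorm $(2\kappa-\kappa^2)^N\le1$. Hence $\|f\|_*\le\sum_T|c_T|$.

Let $M\le n^{2s}$ be the number of subsets of $U$ of size at most $s$. By Möbius inversion, each monomial coefficient of $f$ has absolute value at most $2^s\max_{|T|\le s}|f(T)|$. Each monomial expands into at most $2^s$ terms of (4). Thus
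$$\|f\|_*^2\le16^sM^2\max_{|T|\le s}f(T)^2\le16^sM^3\,\omega[f^2]\le n^{10s}\omega[f^2].$$

Put $R=10s\log n$ and use $|I|\le R+2^{|I|-R}$ in (6). Since $4N+6LR\le K$, we get
$$\Lambda_0[|x|f^2]\le K\Lambda_0[f^2]+6L\,\omega[f^2].$$
Finally, $\omega[(K-|x|)f^2]\ge(K-s)\,\omega[f^2]\ge6L\,\omega[f^2]$, which absorbs the last term. ∎

### 4.2 Proof of Theorem 1.1

We may assume $D\ge2$. It suffices to bound the value below by a constant times each of the two terms.

A uniformly random $k$-set spans at least $k^2d/(4n)$ edges in expectation. This gives the first term. It also gives the second when $k>n/8$, so assume $k\le n/8$. Set
$$L=\Big\lfloor\min\Big\{\frac d8,\ \frac{k}{480D\log n}\Big\}\Big\rfloor,\qquad m=\frac{\sqrt L}{4D+1}.$$
If $m<1$, the second term is $O(k)$. Since $d\ge1$, some $k$-set spans at least $\lfloor k/2\rfloor$ edges, and we are done. So assume $m\ge1$. It remains to reach value $\Omega(km)$.

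A random set $W$ of $2k$ vertices meets each edge with probability at most $1/2$. Fix $W$ so that $G-W$ has at least $nd/4$ edges. Repeatedly delete vertices of degree less than $d/8$ from $G-W$. This leaves a graph $H$ on a set $U$, with minimum degree at least $L$ and at least $nd/8\ge km$ edges.

Apply Lemma 4.1 with $s=2D$ and $K=k/2$ to obtain $\Lambda$. We use $W$ to supply the missing vertices. Write $x$ and $w$ for the variables on $U$ and $W$, set all other variables to zero, and define
$$\tilde{\mathbb E}[F]=\Lambda\Big[\mathcal G_{k-|x|}\big[F(x,\cdot)\big]\Big].$$
Then $\tilde{\mathbb E}[1]=1$. The constraint $|x|+|w|=k$ holds by Fact 2.2, applied for each fixed $x$.

For positivity, let $f=\sum_{|T|\le D}f_T(x)\prod_{v\in T}w_v$ have degree at most $D$, and let $\mathbf f=(f_T)_T$. Define
$$M(a)_{T,T'}=\mathcal G_{k-a}\Big[\prod_{v\in T\cup T'}w_v\Big].$$
The entries have degree at most $2D$ in $a$. Since $D\le k/2$, Fact 2.2 shows that $M(a)$ is positive semidefinite for $a\in[0,K]$. By Fact 2.3,
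$$\tilde{\mathbb E}[f^2]=\Lambda\big[\mathbf f^{\mathsf T}M(|x|)\mathbf f\big]=\Lambda\big[\|P_1(|x|)\mathbf f\|^2\big]+\sum_{v\in U}\Lambda\big[(K-|x|)\,\|x_vP_2(|x|)\mathbf f\|^2\big],$$
with Euclidean norms. Every polynomial being squared has degree at most $2D=s$, so this is nonnegative.

Thus $\tilde{\mathbb E}$ is feasible, and $\tilde{\mathbb E}[e_G]\ge\Lambda[e_H]\ge km/8192$. ∎

## 5 Graphs Attaining the Bound

We give three base graphs, along with a lemma for raising their density.

**Lemma 5.1.** *Let $G_0$ have $n$ vertices and average degree $d_0>0$, and let $0<d\le(n-1)/2$. Some $n$-vertex graph $G$ of average degree at least $d$ has $\mathrm{SoS}_6(G,k)\le\lceil2d/d_0\rceil\,\mathrm{SoS}_6(G_0,k)$.*

*Proof.* Take the union of $j=\lceil2d/d_0\rceil$ independent random relabelings of $G_0$. Each pair is an edge with probability at least $\frac12\min\{1,jd_0/(n-1)\}\ge d/(n-1)$. So some outcome has average degree at least $d$. Subadditivity bounds its value. ∎

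The next lemma is the argument of Kővári, Sós and Turán [KST54].

**Lemma 5.2.** *If $G$ has no 4-cycle, then $\mathrm{SoS}_6(G,k)\le k^{3/2}$.*

*Proof.* Let $\Delta_v=\sum_{u\sim v}x_u$. Distinct vertices $a,b$ have at most one common neighbor $v$. Moreover $\tilde{\mathbb E}[x_ax_bx_v]\le\tilde{\mathbb E}[x_ax_b]$, because $x_ax_b(1-x_v)$ equals its own square. Hence
$$\tilde{\mathbb E}\sum_vx_v\Delta_v^2\le2\tilde{\mathbb E}[e_G]+k^2\le2k^2.$$
Since $2e_G=\sum_vx_v\Delta_v$, Cauchy–Schwarz gives $(2\tilde{\mathbb E}[e_G])^2\le k\cdot2k^2$. ∎

Graphs without 4-cycles have average degree $O(\sqrt n)$. Elliptic quadrics give the same bound on the value at much higher densities.

**Lemma 5.3.** *For all $2\le k\le n$, some $n$-vertex graph $G_0$ of average degree $\Omega(\min\{n,k^2\}/\sqrt k)$ has $\mathrm{SoS}_4(G_0,k)\le\frac32k^{3/2}$.*

*Proof.* Choose a prime $\ell\in[\sqrt k,2\sqrt k]$. Let $Q$ be a nondegenerate elliptic quadratic form on $\mathbb F_\ell^4$. We use the classical fact that its projective quadric has $\ell^2+1$ points and meets each plane in $1$ or $\ell+1$ points.

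Let $\Gamma$ be the graph on $\mathbb F_\ell^4$ joining distinct $a,b$ when $Q(a-b)=0$. It has degree $(\ell-1)(\ell^2+1)$ and edge density $1/(\ell+1)$. Its eigenvectors are the additive characters. If the kernel of a nontrivial character contains $i$ points of the quadric, its eigenvalue is
$$i(\ell-1)-(\ell^2+1-i)=i\ell-\ell^2-1\le\ell-1.$$
With $A$ the adjacency matrix and $J$ the all-ones matrix, it follows that $(\ell-1)\mathrm{Id}+J/(\ell+1)-A$ is positive semidefinite. The same holds for every induced subgraph.

Split $n$ vertices into $\lceil n/\ell^4\rceil$ nearly equal parts $V_i$. On each part, place an induced subgraph of $\Gamma$ with edge density at least $1/(\ell+1)$. One exists by averaging. The resulting graph $G_0$ has the stated average degree, and
$$2\tilde{\mathbb E}[e_{G_0}]\le(\ell-1)k+\frac1{\ell+1}\sum_i\tilde{\mathbb E}\Big[\Big(\sum_{v\in V_i}x_v\Big)^2\Big]\le(\ell-1)k+\frac{k^2}{\ell+1}\le3k^{3/2}.\qquad∎$$

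*Proof of Theorem 1.2.* If $d>(n-1)/2$, take the complete graph, whose value is $\binom k2$. Otherwise, apply Lemma 5.1 to one of the following graphs.

* **If $d\le k$,** use $G(n,d/n)$. Since $d\ge\log n$, with high probability it has average degree at least $d/2$ and $\|A-\mathbb EA\|=O(\sqrt d)$ [FO05; LR15, Theorem 5.2]. Its degree-2 value is then $O(k^2d/n+k\sqrt d)$.
* **If $k<d\le\sqrt n$,** use the incidence graph of a projective plane of order $\Theta(\sqrt n)$, padded with isolated vertices. Lemma 5.2 gives value $O(k^{3/2})$.
* **In the remaining case,** use Lemma 5.3. The resulting value is $O(k^{3/2}+k^2d/n+d)$. The last term is absorbed, because $k\ge\sqrt n$ or $d\le k^{3/2}$. ∎

*Proof of Corollary 1.3.* If $\alpha\le1/2\le\beta$ and $\gamma>\alpha\beta$, then
$$\alpha-\gamma<\alpha(1-\beta)\le\tfrac12\min\{\alpha,1-\beta\}.$$
At $D=\lceil n^\delta\rceil$, Theorem 1.1 gives value at least $k\,n^{\min\{\alpha,1-\beta\}/2-3\delta/2-o(1)}$. This exceeds $k^2q$ when $\delta$ is small.

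If $\beta<1/2$ and $\alpha=1/2$, Theorem 1.2 gives a graph of value $O\big(k^2(n^{-\beta}+n^{-1/4})\big)=o(k^2q)$. ∎

## 6 The Dependence on the SoS Degree

Fix $G$ as in Theorem 1.4, with adjacency matrix $A$. Let $j=\lceil\log k\rceil$ and $\Delta_v=\sum_{u\sim v}x_u$. We use polynomials in $\Delta_v$ to suppress vertices of high induced degree, one scale at a time.

Write $F\preceq F'$ *in degree $t$* if
$$F'-F=\sum_ig_i^2+(|x|-k)h,\qquad\deg g_i\le t,\quad\deg h<2t.$$
Such inequalities can be added. Two nonnegativity certificates can be multiplied, and their degrees add.

We use two standard rules. First, $\langle f,g\rangle^2\preceq\|f\|^2\|g\|^2$ for vectors of polynomials, by Lagrange's identity. Second, if a univariate polynomial $P$ is nonnegative on $[0,d]$, then $0\preceq P(\Delta_v)$ in degree $O(1+\deg P)$. This follows from Fact 2.3, because $\Delta_v$ and $d-\Delta_v$ are sums of squares.

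### 6.1 A norm bound from girth

**Lemma 6.1.** *Let $r\ge1$ and $b>0$. Let $a$ be a univariate polynomial of degree at most $r$ with $a(z)^2\le1$ and $z\,a(z)^2\le b^2$ on $[0,d]$. Define*
$$B_{uv}=A_{uv}\,x_ua(\Delta_u)\,x_va(\Delta_v).$$
*For all $\eta>0$ and all vectors $f,g$ of polynomials of degree $O(r)$,*
$$\langle f,Bg\rangle\preceq3b\big(\eta\|f\|^2+\eta^{-1}\|g\|^2\big)\qquad\text{in degree }O(jr).$$

*Proof.* Every row satisfies $\sum_vB_{uv}^2\preceq a(\Delta_u)^2\Delta_u\preceq b^2$.

Fix a vertex $o$. By the girth assumption, the edges with an endpoint at distance less than $j$ from $o$ form a tree rooted at $o$. The restriction of $B$ to this tree is $P+P^{\mathsf T}$, where $P$ keeps the entries from a parent to a child. Each vertex has at most one parent, so for any vector $g$ of polynomials,
$$\|Pg\|^2=\sum_u\Big(\sum_{v\text{ child of }u}B_{uv}g_v\Big)^2\preceq b^2\|g\|^2,\qquad\|P^{\mathsf T}g\|^2=\sum_ug_u^2\sum_{v\text{ child of }u}B_{uv}^2\preceq b^2\|g\|^2.$$
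Hence $\|(P+P^{\mathsf T})g\|^2\preceq4b^2\|g\|^2$.

Let $\mathbf 1_o$ be the basis vector at $o$. Walks of length $j$ from $o$ stay in the tree, so $B^j\mathbf 1_o=(P+P^{\mathsf T})^j(x_o\mathbf 1_o)$. Iterating gives $\|B^j\mathbf 1_o\|^2\preceq(2b)^{2j}x_o$. Summing over $o$ and using $k\le2^j$, we get
$$\|B^j\|_F^2\preceq(2b)^{2j}k\le(3b)^{2j}.$$
By Cauchy–Schwarz, $\|B^jg\|^2\preceq(3b)^{2j}\|g\|^2$.

The polynomials $1+z^{2j}\pm z$ are nonnegative on $\mathbb R$, so they are sums of squares. Substituting the symmetric matrix $B/(3b)$ gives $\pm\langle g,Bg\rangle\preceq6b\|g\|^2$. Apply this to $\eta^{1/2}f\pm\eta^{-1/2}g$ and polarize. Every step has degree $O(jr)$. ∎

### 6.2 Proof of Theorem 1.4

Define polynomials in $z$ by
$$w_0=z/d,\quad w_{i+1}=w_i(3-4w_i)^2,\qquad a_0=1,\quad a_{i+1}=a_i\big(1-\tfrac43w_i\big).$$
Both $w_i$ and $a_i$ have degree at most $3^i$. The first recursion sends $\sin^2\theta$ to $\sin^23\theta$. So on $[0,d]$ we have $0\le w_i\le1$ and $|a_i|\le1$.

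Put $b_i=\sqrt d/3^i$. By induction $za_i^2=b_i^2w_i$, so Lemma 6.1 applies to $a_i$ with $b=b_i$. Call the resulting matrix $B_i$. On $[0,d]$ we also have
$$za_i^2-za_{i+1}^2=\tfrac43b_i^2w_i^2\big(2-\tfrac43w_i\big)\ge\tfrac89b_i^2w_i^2.$$
Telescoping gives, for every integer $h\ge0$,
$$\sum_{i<h}b_i^2w_i(z)^2\le\tfrac98z\qquad\text{on }[0,d].\tag{7}$$

Let $Q_i=\langle x,B_ix\rangle$, so that $Q_0=2e_G$. With $f_v=\frac43x_vw_i(\Delta_v)$, we have $Q_{i+1}=\langle x-f,B_i(x-f)\rangle$ and $\|2x-f\|^2\preceq4k$. Lemma 6.1 with $\eta=b_i/12$ gives
$$Q_i-Q_{i+1}=\langle f,B_i(2x-f)\rangle\preceq\tfrac49b_i^2\sum_vx_vw_i(\Delta_v)^2+144k.$$
It also gives $Q_h\preceq6b_hk$. Summing over $i<h$ and using (7),
$$2e_G\preceq\tfrac12\sum_vx_v\Delta_v+144hk+6b_hk.$$
The first term on the right is $e_G$. Therefore
$$e_G\preceq k\Big(\frac{6\sqrt d}{3^h}+144h\Big)$$
in degree $C_0j3^h$, for an absolute constant $C_0$. Choose the largest $h\ge0$ with $C_0j3^h\le D$ and $3^h\le\sqrt d$. This proves the theorem. ∎

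## 7 Conclusion

For the standard relaxation, the log-density lower bound at densities up to $n^{-1/2}$ follows from the number of edges alone. This includes the parameters of the $n^{1/4}$ gap. At every density $n^{-\beta}$ with $0<\beta<1/2$, a further hypothesis on the graph is necessary.

Two questions remain. We have not determined the minimum SoS value when $k<\sqrt n$ and $d>\max\{\sqrt n,k^{3/2}\}$. We also do not know the best lower bound that holds for every graph once minimum-degree constraints are added to (1).
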